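\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{\mathrm{Tr}\,}
\def\Prob{\mathrm{Prob}}
\def\supp{\mathrm{supp}\,}
\def\eps{\varepsilon}
\def\iK{\mathcal{K}}
\def\ot{\otimes}
\def\bE{\mathbb{E}}
\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\ \vskip 1cm
\centerline{\LARGE {\bf An elementary proof of the}} \bigskip
\centerline{\LARGE {\bf Csisz\'ar--Hiai--Petz limit relation}}
\bigskip\bigskip\bigskip

\begin{quote}
{\bf Abstract:} Csisz\'ar, Hiai and Petz showed that, in finite dimension, the
entropy gained by hiding a state $\sigma$ at a random place among many copies of
$\rho$ tends to the relative entropy $S(\sigma\|\rho)$. They extended this to
codeword sets of bounded cost whose size grows at the rate given by the average
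cost. We derive both results from the scalar inequality $\log t\le t-1$ and a count
of subsets. A known second moment computation is carried out with an unnormalized
reference matrix, so that finite and infinite relative entropy are treated together.
The quantum Stein lemma, the Holevo bound and the monotonicity of relative entropy
are not needed.
\end{quote}
\bigskip

\section{Introduction}

Let $\rho$ and $\sigma$ be density matrices on a Hilbert space $\iK$ of finite
dimension. If one of $n$ independent systems in the state $\rho$ is switched to
$\sigma$, and we forget which one, then the joint state becomes
$$
R_n:=\frac1n\sum_{i=1}^n\rho^{\ot(i-1)}\ot\sigma\ot\rho^{\ot(n-i)}.
$$
A model of friction led Di\'osi, Feldmann and Kosloff \cite{DFK} to conjecture that
the entropy produced by forgetting satisfies
\begin{equation}\label{conj}
\Delta_n:=S(R_n)-(n-1)S(\rho)-S(\sigma)\to S(\sigma\|\rho)\qquad(n\to\infty).
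\end{equation}
Logarithms are natural, and $S(\sigma)=-\Tr\sigma\log\sigma$. The relative entropy
$S(\sigma\|\rho)$ equals $\Tr\sigma(\log\sigma-\log\rho)$ if the support projections
satisfy $\supp\sigma\le\supp\rho$ (the regular case), and it is $+\infty$ otherwise
(the singular case).

Csisz\'ar, Hiai and Petz \cite{CHP} gave two proofs. One covers the regular case and
goes through the Belavkin--Staszewski relative entropy and a law of large numbers in
a GNS representation. The other yields their Theorem 3, a limit relation for sets of
codewords which contains (\ref{conj}) for all $\rho$ and $\sigma$. There a repetition
code in the manner of Verd\'u \cite{Ve} is decoded by means of the quantum Stein
lemma \cite{HP}, and the conclusion is drawn from the Holevo bound, Fano's inequality
and subadditivity.

Shorter arguments have been found since. In the regular case (\ref{conj}) says that
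$S(R_n\|\rho^{\ot n})\to0$. The convex split lemma of Anshu, Devabathini and Jain
\cite{ADJ} bounds this quantity by $O(1/n)$. Their argument can be adapted to the
singular case, but it rests on the monotonicity theorem for relative entropy. Gour
\cite{Go} obtained such a bound from an exact second moment computation, which
Shteyner, Gangwar and Gour \cite{SGG} extended to a family of quadratic quantities
including the one used below. These computations concern a single factor $\sigma$,
and in the singular case the second moment is infinite.

The purpose of this note is to prove the whole of Theorem 3 of \cite{CHP} by a second
moment, using nothing about matrices beyond the spectral theorem. Two observations
are added to the known computation. First, if the zero eigenvalues of $\rho$ are
raised to $\eps$ and the others are left unchanged, then the second moment is finite
and its cross terms are still at most 1. This gives (\ref{conj}) in Section 2, with
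no separate argument for the singular case. (For invertible $\rho$ the computation
there is a special case of \cite{SGG}.) Second, the hypotheses of \cite{CHP} force
two random codewords to place their factors $\sigma$ at disjoint positions, with
probability tending to 1. In Section 3 this takes the place of the entire coding
argument.

\section{A direct proof of the limit relation}

For a density matrix $\omega$ and a positive definite matrix $T$ of any trace, we
write $S(\omega\|T):=-S(\omega)-\Tr\omega\log T$. In the following lemma the lower
bound is Klein's inequality, and both bounds can be found in \cite{RS}.

\begin{lemma}\label{L:1}
If $\omega$ is a density matrix and $T$ is positive definite, then
$$
1-\Tr T\le S(\omega\|T)\le\Tr\omega^2T^{-1}-1.
$$
\end{lemma}

\begin{proof}
Let $(e_i)$ and $(f_j)$ be orthonormal eigenbases of $\omega$ and $T$, with
eigenvalues $a_i\ge0$ and $b_j>0$. We have
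$$
a_i-b_j\le a_i\log a_i-a_i\log b_j\le a_i^2/b_j-a_i .
$$
This is clear if $a_i=0$, and otherwise it is $\log t\le t-1$ for $t=b_j/a_i$ and for
$t=a_i/b_j$. Multiply by $|\langle e_i,f_j\rangle|^2$ and sum over $i$ and $j$.
\end{proof}

The lemma will be applied to $T=\tau^{\ot n}$, where
$$
\tau=\tau_\eps:=\rho+\eps(I-P),\qquad P:=\supp\rho,\quad\eps>0.
$$
Since $S(\sigma\|\tau_\eps)=S(\sigma\|\tau_1)+\log(1/\eps)\,\Tr\sigma(I-P)$, and the
last trace vanishes exactly in the regular case, we have in both cases
\begin{equation}\label{lim}
S(\sigma\|\tau)\to S(\sigma\|\rho)\quad\mbox{and}\quad\Tr\tau\to1
\qquad\mbox{as }\eps\to0.
\end{equation}
The matrix $\tau$ agrees with $\rho$ on the range of $P$. Hence $S(\rho\|\tau)=0$ and
$\rho\tau^{-1}=\tau^{-1}\rho=P$, so that for every $\eps$
\begin{equation}\label{cross}
\Tr\rho^2\tau^{-1}=1,\qquad
\Tr\sigma\rho\tau^{-1}=\Tr\rho\sigma\tau^{-1}=\Tr\sigma P\in[0,1].
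\end{equation}
The remaining trace of this kind is denoted by $K:=\Tr\sigma^2\tau^{-1}$. It is a
finite positive number which may depend on $\eps$.

\begin{thm}[\cite{CHP}]\label{T:1}
The relation {\rm(\ref{conj})} holds for any two density matrices $\rho$ and $\sigma$
on a finite dimensional Hilbert space.
\end{thm}

\begin{proof}
As $\log\tau^{\ot n}$ is the sum of $n$ copies of $\log\tau$, one on each tensor
factor,
$$
S(R_n\|\tau^{\ot n})=-S(R_n)+(n-1)S(\rho)-\Tr\sigma\log\tau
=S(\sigma\|\tau)-\Delta_n .
$$
Expanding $R_n^2$ into $n$ diagonal and $n(n-1)$ cross terms, we get from
(\ref{cross})
$$
\Tr R_n^2(\tau^{-1})^{\ot n}=\frac Kn+\frac{n-1}{n}(\Tr\sigma P)^2\le1+\frac Kn .
$$
Thus Lemma \ref{L:1} gives
\begin{equation}\label{two}
1-(\Tr\tau)^n\le S(\sigma\|\tau)-\Delta_n\le\frac Kn .
\end{equation}
Letting $\eps\to0$ in the left inequality, we find $\Delta_n\le S(\sigma\|\rho)$ by
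(\ref{lim}). Letting first $n\to\infty$ and then $\eps\to0$ in the right one, we find
$\liminf_n\Delta_n\ge S(\sigma\|\rho)$.
\end{proof}

The estimate (\ref{two}) also shows how fast $\Delta_n$ diverges in the singular
case. For $\eps=1/n$ both $(\Tr\tau)^n$ and $K/n$ stay bounded, and therefore
$$
\Delta_n=\big(\Tr\sigma(I-P)\big)\log n+O(1).
$$

\section{Extension to sets of codewords}

Put $\rho_0:=\sigma$ and $\rho_1:=\rho$. The classical-quantum channel with these two
outputs sends a word $\bfx\in\{0,1\}^n$ to
$\rho_\bfx:=\rho_{x_1}\ot\dots\ot\rho_{x_n}$. For a random word $X$ with distribution
$p$, the mean output and the Holevo quantity are
$$
\rho_X:=\sum_\bfx p(\bfx)\rho_\bfx,\qquad
\chi(X):=S(\rho_X)-\sum_\bfx p(\bfx)S(\rho_\bfx).
$$
Let $Z(\bfx):=\{i:x_i=0\}$; the size of this set is the cost of $\bfx$. With $X'$ an
independent copy of $X$, the average cost and the overlap probability are
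$$
c(X):=\bE|Z(X)|,\qquad q(X):=\Prob\big(Z(X)\cap Z(X')\ne\emptyset\big).
$$

The next statement is Theorem 3 of \cite{CHP}. It reduces to (\ref{conj}) when $A_n$
is the set of all words of cost 1.

\begin{thm}[\cite{CHP}]\label{T:2}
Let $\rho$ and $\sigma$ be any density matrices on a finite dimensional Hilbert space,
and let $X_n$ be uniformly distributed on a set $A_n\subset\{0,1\}^n$. Suppose that
there are a natural number $\ell$ and a real number $c>0$ for which
\begin{itemize}
\item[(a)] $|Z(\bfx)|\le\ell$ for all $n$ and all $\bfx\in A_n$,
\item[(b)] $\log|A_n|/\log n\to c$,
\item[(c)] $c(X_n)\to c$.
\end{itemize}
Then $\chi(X_n)\to c\,S(\sigma\|\rho)$ as $n\to\infty$.
\end{thm}

We use two lemmas. The first is the computation of Section 2 for a general input
distribution, and the second is combinatorial.

\begin{lemma}\label{L:2}
Let $X_n$ be random words in $\{0,1\}^n$ of cost at most $\ell$. If $c(X_n)\to c>0$
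and $q(X_n)\to0$, then $\chi(X_n)\to c\,S(\sigma\|\rho)$.
\end{lemma}

\begin{proof}
Write $X=X_n$ and let $p$ be its distribution. By the definitions, additivity over
tensor factors and $S(\rho\|\tau)=0$,
$$
\chi(X)+S(\rho_X\|\tau^{\ot n})=\sum_\bfx p(\bfx)S(\rho_\bfx\|\tau^{\ot n})
=c(X)S(\sigma\|\tau).
$$
The second moment is
$$
\Tr\rho_X^2(\tau^{-1})^{\ot n}
=\sum_{\bfx,\bfy}p(\bfx)p(\bfy)\prod_{i=1}^n\Tr\rho_{x_i}\rho_{y_i}\tau^{-1}.
$$
The $i$th factor equals $K$ if $i\in Z(\bfx)\cap Z(\bfy)$, and by (\ref{cross}) it
lies in $[0,1]$ otherwise. So the product is at most 1 when the two sets are
disjoint, and it never exceeds $(1+K)^\ell$. Lemma \ref{L:1} now gives
$$
1-(\Tr\tau)^n\le c(X_n)S(\sigma\|\tau)-\chi(X_n)\le(1+K)^\ell q(X_n).
$$
Letting $\eps\to0$ on the left, we obtain $\chi(X_n)\le c(X_n)S(\sigma\|\rho)$ from
(\ref{lim}) whenever $c(X_n)>0$, hence for all large $n$. Letting first $n\to\infty$
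and then $\eps\to0$ on the right, we obtain
$\liminf_n\chi(X_n)\ge c\,S(\sigma\|\rho)$.
\end{proof}

The first identity of this proof is used in \cite{CHP} with a density matrix as
reference. Bounding a second moment through the overlap of two independent random
sets is a standard device of classical detection theory, see for example \cite{ABDL}.

\begin{lemma}\label{L:3}
If $X_n$ is uniform on $A_n$ and conditions {\rm(b)} and {\rm(c)} hold with $c>0$,
then $q(X_n)\to0$.
\end{lemma}

\begin{proof}
Let $k$ be the integer with $k-1<c\le k$, and write $Z=Z(X_n)$. At most $(n+1)^{k-1}$
subsets of $\{1,\dots,n\}$ have fewer than $k$ elements. The same bound holds for the
subsets which contain a given point $i$ and have at most $k$ elements, as we see by
deleting $i$. Therefore
$$
\Prob(|Z|<k)\le\delta_n,\qquad\Prob(i\in Z,\ |Z|\le k)\le\delta_n,
$$
where $\delta_n:=(n+1)^{k-1}/|A_n|$ tends to 0 by (b). Moreover,
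$$
c(X_n)\ge k\,\Prob(|Z|\ge k)+\Prob(|Z|>k)\ge c\,(1-\delta_n)+\Prob(|Z|>k),
$$
so $\Prob(|Z|>k)\to0$ by (c). Since $\sum_i\Prob(i\in Z)=c(X_n)$, the union bound
yields
\[
q(X_n)\le\sum_{i=1}^n\Prob(i\in Z)^2
\le c(X_n)\big(\delta_n+\Prob(|Z|>k)\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
Lemma \ref{L:3} gives $q(X_n)\to0$. The other two hypotheses of Lemma \ref{L:2} are
(a) and (c).
\end{proof}

Lemma \ref{L:2} also contains the second generalization of (\ref{conj}) in
\cite{CHP}, which is obtained there in the regular case. Fix $m\ge1$ and let $Z(X_n)$
be a uniformly chosen block of $m$ consecutive positions. Then
$q(X_n)\le(2m-1)/(n-m+1)$, so $\chi(X_n)\to mS(\sigma\|\rho)$ with no condition on the
supports.

In the same way, (\ref{conj}) remains true if the weights $1/n$ in $R_n$ are replaced
by probabilities $p_{n,i}$ with $\sum_ip_{n,i}^2\to0$, because this sum is the overlap
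probability. In the regular case such weighted mixtures were treated by Bern\'ad and
Frigyik \cite{BF} under a stronger condition on the weights, and the present condition
comes out of the weighted identity in \cite{Go}.

\end{document}
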